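# Singularity Degree and Sharp Error Bounds for Symmetry Reduced Semidefinite and Doubly Nonnegative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Sotirov and Wolkowicz proved that symmetry reduction, **SR**, preserves the singularity degree of a semidefinite program, **SDP**, whose data are fixed by a permutation group. We extend this to all closed convex cones and all invariant affine constraints. We also characterize the projections that preserve the whole facial reduction, **FR**, chain.

For SDP and doubly nonnegative, **DNN**, programs we then determine the effect of symmetry on Hölder error bounds. SR multiplies the optimal exponent by a factor between one and two. The FR chain of the reduced program gives an exponent for the original one that can be exponentially better than Sturm's. For every nontrivial permutation group we find the worst exponent exactly. Finally, we determine all pairs of singularity degrees that an SDP and its DNN strengthening can have. This answers a question of the same authors.

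## 1 Introduction

We study how symmetry reduction, SR, affects the degeneracy of a conic program. The standard measure of degeneracy is the singularity degree $d$, the least number of facial reduction, FR, steps that restore strict feasibility [2, 3]. Its importance comes from Sturm's theorem [14]: a feasible SDP has a Hölder error bound with exponent $2^{-d}$.

SR restricts an invariant program to the fixed points of a group, where it splits into blocks [4]. Hu, Sotirov and Wolkowicz [6, §3.4] show that this leaves $d$ unchanged for an SDP whose data lie in the commutant of a permutation group. They offer this as heuristic evidence that SR does not worsen errors. They also ask how the degrees of an SDP and of the corresponding DNN program are related, and suggest that the second exceeds the first by at most one.

Reductions by more general positive projections are developed in [12, 13]. Lourenço, Muramatsu and Tsuchiya [8] bound the singularity degree over products of cones, and obtain the bound $n$ for the DNN cone of order $n$. Sturm's theorem is extended to symmetric cones in [7], and explicit constants for the semidefinite case are given in [10]. The exponents in these results are powers of $1/2$. Sharp degree bounds for particular relaxations of binary programs appear in [5].

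We strengthen the theorem of [6] in two ways. First, we prove it for every closed convex cone and every *averaging projection*. This covers DNN and completely positive programs, compact groups, Jordan algebra reductions, and constraints that the group permutes rather than fixes.

Second, we replace the heuristic by sharp results. For SDP and DNN programs, the optimal exponents $\gamma$ of the original program and $\tilde\gamma$ of the reduced one satisfy $\gamma\le\tilde\gamma\le2\gamma$. The order in which FR removes the reduced blocks determines an integer $N$ with $\gamma\ge 1/(2N)$. For SDP we have $d\le N\le2^{d-1}$, and no better exponent follows from the chain of faces. Now let $m_1,\dots,m_t$ be the multiplicities of the real irreducible constituents of a nontrivial permutation group, the trivial constituent first, and let $\mu=\sum_i(m_i-1)$. The worst exponent of an invariant program is exactly
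$$\frac1{2^{\mu+1}-2^m+2},\qquad m=\min_{i\ge1}m_i\ \text{ for SDP},\qquad m=\min_{i\ge2}m_i\ \text{ for DNN}.$$

We also settle the question on DNN programs. The largest degree in order $n\ge2$ is $n-1$, and it can occur when the SDP is strictly feasible. Thus the suggested inequality fails by the largest possible margin.

### 1.1 Outline

Section 2 gives the background. Section 3 proves the invariance of the FR chain. Section 4 contains the error bounds, and Section 5 compares SDP and DNN programs. We conclude in Section 6.

## 2 Background

### 2.1 Facial reduction and singularity degree

A *problem* $(K,L)$ consists of a closed convex cone $K$ and an affine subspace $L$ of a Euclidean space. We always assume that $\mathcal F=K\cap L$ is nonempty, and we put $M=\operatorname{span}L$. The smallest face of $K$ containing a set is denoted by $\operatorname{face}(\cdot)$. For $x,y\in K$, we have $y\in\operatorname{face}(x)$ if and only if $x-\epsilon y\in K$ for some $\epsilon>0$.

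An *FR sequence* starts from $H_0=K$ and sets $H_k=H_{k-1}\cap w_k^\perp$, where $w_k\in H_{k-1}^*\cap M^\perp$. The *singularity degree* $\operatorname{sd}(K,L)$ is the least length of an FR sequence that ends at $\operatorname{face}(\mathcal F)$. We use the theorem of the alternative [2, 3]: $L$ misses $\operatorname{ri}K$ if and only if some $w\in K^*\cap M^\perp$ is not orthogonal to $K$.

The *chain* of $(K,L)$ is
$$F_0=K,\qquad F_k=F_{k-1}\cap\operatorname{cl}(M-F_{k-1}).\tag{2.1}$$
We call the elements of $F_{k-1}^*\cap M^\perp$ *admissible* at step $k$. The next lemma is the known optimality of greedy FR, see [8, 17], written in the manner of conic expansion [9, 16].

**Lemma 2.1.** *The set $F_k$ consists of the points of $F_{k-1}$ orthogonal to all admissible vectors, and $F_k=F_{k-1}\cap w_k^\perp$ for some admissible $w_k$. The chain decreases strictly until $k=\operatorname{sd}(K,L)$, and from then on it equals $\operatorname{face}(\mathcal F)$.*

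*Proof.* The dual of the cone of admissible vectors is $\operatorname{cl}(F_{k-1}+M)$. So $x\in F_{k-1}$ lies in $F_k$ exactly when $\langle w,x\rangle\le0$, and hence $\langle w,x\rangle=0$, for all admissible $w$. Any relative interior admissible vector serves as $w_k$. In particular, $F_k$ is a face containing $\mathcal F$.

For any FR sequence, $F_{k-1}\subseteq H_{k-1}$ makes its $k$-th vector admissible, so $F_k\subseteq H_k$. Thus no sequence is faster than the chain. If $F_{k+1}=F_k$, then $L$ meets $\operatorname{ri}F_k$ by the theorem of the alternative, so $F_k=\operatorname{face}(\mathcal F)$. ∎

Induction in (2.1) gives the following at once.

**Lemma 2.2.** *Let $(K,L)$ and $(K',L')$ have chains $F_k$ and $F'_k$. If $T$ is linear, $T(K)\subseteq K'$ and $T(L)\subseteq L'$, then $T(F_k)\subseteq F_k'$ for all $k$.*

### 2.2 Error bounds

We write $f\lesssim g$ if $f\le cg$, where $c$ depends only on the problem and on the bounded set under consideration. An exponent $\alpha\in(0,1]$ is *valid* for $(K,L)$ if
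$$\operatorname{dist}(x,\mathcal F)\lesssim\operatorname{dist}(x,L)^\alpha\quad\text{on bounded subsets of }K.$$
Projecting onto $K$ shows that this is equivalent to the usual bound with residual $\operatorname{dist}(x,K)+\operatorname{dist}(x,L)$. Let $\gamma(K,L)$ be the supremum of the valid exponents.

We use a theorem of Bauschke, Borwein and Li [1]. If $H$ is closed and convex, $Q_1,\dots,Q_r$ are polyhedra, and $\operatorname{ri}H$ meets $\bigcap_jQ_j$, then on bounded sets
$$\operatorname{dist}\Big(x,H\cap\bigcap_jQ_j\Big)\lesssim\operatorname{dist}(x,H)+\sum_j\operatorname{dist}(x,Q_j).\tag{2.2}$$

Matrices carry the Frobenius norm. For $X\succeq0$ and an orthogonal projector $\Pi$,
$$\|X-\Pi X\Pi\|^2\le2\operatorname{tr}(X)\operatorname{tr}(X-\Pi X\Pi).\tag{2.3}$$
To see this, diagonalize $\Pi$ and sum the inequalities $X_{ij}^2\le X_{ii}X_{jj}$.

### 2.3 Permutation groups and block structure

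Let $n\ge2$, and let $\mathbb D^n$ be the DNN cone of entrywise nonnegative matrices in $\mathbb S^n_+$. Let $e$ be the all-ones vector and $J=ee^T$. For a group $G$ of permutation matrices of order $n$, the *Reynolds operator*
$$\mathcal R(X)=\frac1{|G|}\sum_{g\in G}gXg^T$$
is the orthogonal projection onto the space $\mathcal S$ of symmetric matrices commuting with $G$. We call $L$ *invariant* if $\mathcal R(L)\subseteq L$. This holds whenever $G$ preserves $L$, and in particular when the constraint matrices lie in $\mathcal S$.

We recall some standard representation theory, see e.g. [4]. There is an orthogonal decomposition $\mathbb R^n=U_1\oplus\dots\oplus U_t$, where the *component* $U_i$ is a sum of $m_i$ copies of a real irreducible representation $V_i$, and the $V_i$ are inequivalent. We take $V_1$ trivial, so $e\in U_1$. The group is nontrivial exactly when $t\ge2$. Put
$$\mu=\sum_{i=1}^t(m_i-1).$$

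We have $\mathcal S=\bigoplus_i\mathcal S_i$, where the matrices in $\mathcal S_i$ have range in $U_i$. Spectral projectors of matrices in $\mathcal S$ belong to $\mathcal S$. Each irreducible subspace of $U_i$ is the range of an equivariant isometry $\phi:V_i\to\mathbb R^n$. For two such maps, $\phi\psi^T+\psi\phi^T\in\mathcal S_i$.

The faces of $K_i=\mathcal S_i\cap\mathbb S^n_+$ are the sets $\{X\in K_i:\operatorname{range}X\subseteq U\}$, with $U\subseteq U_i$ an invariant subspace. The orthogonal projection onto the span of this face is $X\mapsto\Pi X\Pi$, where $\Pi$ projects onto $U$. A strictly decreasing sequence of nonzero faces of $K_i$ has at most $m_i$ members.

Finally, a matrix $X\in\mathcal S$ has a constant entry $X_O$ on each orbit $O$ of unordered index pairs, diagonal pairs included.

## 3 Facial reduction under averaging projections

In this section $K$ is any closed convex cone. Let $P$ be a linear projection, not necessarily orthogonal, with range $S$ and $P(K)\subseteq K$. If $P(L)\subseteq L$, the *reduced problem* is $(K\cap S,L\cap S)$. We denote its chain by $\tilde F_k$.

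### 3.1 Chain preserving

**Definition 3.1.** The projection $P$ is *averaging* if $x\in\operatorname{face}(Px)$ for every $x\in K$.

**Theorem 3.2.** *The projection $P$ is averaging if, and only if, every problem $(K,L)$ with $P(L)\subseteq L$ satisfies*
$$F_k=\{x\in K:Px\in\tilde F_k\}\quad\text{for all }k.\tag{3.1}$$
*In that case $\tilde F_k=F_k\cap S$, and*
$$\operatorname{sd}(K,L)=\operatorname{sd}(K\cap S,L\cap S).$$
*Moreover, $P^*$ then maps every FR sequence ending at the minimal face of the reduced problem to one ending at the minimal face of the original problem.*

*Proof.* Apply Lemma 2.2 to the inclusion of $S$ and to $P$. This gives
$$\tilde F_k\subseteq F_k\cap S\subseteq P(F_k)\subseteq\tilde F_k.\tag{3.2}$$
Suppose that $P$ is averaging. If $x\in K$ and $Px\in\tilde F_k\subseteq F_k$, then $x\in F_k$, because $F_k$ is a face. With (3.2) this proves (3.1). Hence $F_k$ and $\tilde F_k$ determine each other, and the two chains stop at the same index.

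Let $\tilde w_k$ be an FR sequence of the reduced problem, with faces $\tilde H_k$. Then $P^*\tilde w_k$ is orthogonal to $L$, and these vectors form an FR sequence with faces $\{x\in K:Px\in\tilde H_k\}$. The last assertion now follows from (3.1).

Conversely, let $x\in K$ and take $L=\{Px\}$. For large $k$ we have $F_k=\operatorname{face}(Px)$, and (3.1) gives $x\in F_k$. ∎

### 3.2 Examples of averaging projections

**Proposition 3.3.** *The following projections are averaging.*

1. *The Haar average $P=\int g\,dg$ over a compact group of linear automorphisms of any closed convex cone $K$.*
2. *For $K=\mathbb S^n_+$, the orthogonal projection onto a subspace $S$ that contains $I$ and is closed under squaring.*
3. *For $K=\mathbb D^n$, the projection in item 2, provided that $S$ is spanned by zero-one matrices with sum $J$.*

*Proof.* 1. Let $C\subseteq K$ be the convex hull of the orbit of $x$. Then $Px\in C$. If a linear functional attains its minimum over $C$ at $Px$, then it is constant on the orbit, since Haar measure has full support. Hence $Px\in\operatorname{ri}C$, and $C\subseteq\operatorname{face}(Px)$.

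2. Let $X\succeq0$. Every spectral projector $W$ of $PX$ is a polynomial in $PX$, so it lies in $S$. Thus $\langle W,PX\rangle=\langle W,X\rangle\ge0$. This gives $PX\succeq0$, as is known from [13]. Taking for $W$ the projector onto the null space gives $\operatorname{range}X\subseteq\operatorname{range}PX$. So $PX-\epsilon X\succeq0$ for small $\epsilon>0$.

3. Here $P$ averages the entries over the support of each zero-one matrix. So $PX-\epsilon X$ is also entrywise nonnegative for small $\epsilon\ge0$. ∎

**Remark 3.4.** The theorem of [6] is the case $K=\mathbb S^n_+$ and $P=\mathcal R$, with constraint matrices in $\mathcal S$. Dropping the last condition matters in applications. For instance, the group permutes the assignment constraints of the quadratic assignment relaxation in [6, §5.1].

Positivity of $P$, the condition used in [12, 13], does not suffice. Consider the classical example [14, 15]
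$$X_{11}=1,\qquad X_{22}=0,\qquad X_{k+1,k+1}=X_{1k}\quad(2\le k<n),\qquad X\succeq0.$$
It has degree $n-1$. The orthogonal projection that keeps only $X_{11}$ preserves both $K$ and $L$, but the reduced problem has degree $0$.

## 4 Error bounds for invariant programs

From now on $K$ is $\mathbb S^n_+$ or $\mathbb D^n$, $G$ is a permutation group, $L$ is invariant, and $P=\mathcal R$. We write $\gamma=\gamma(K,L)$ and $\tilde\gamma=\gamma(K\cap\mathcal S,L\cap\mathcal S)$.

Fix $\bar X\in\operatorname{ri}(\mathcal F\cap\mathcal S)$, and let $W\in\mathcal S$ be the projector onto its null space. Every $X\in\mathcal F$ satisfies $\langle W,X\rangle=\langle W,\mathcal RX\rangle=0$.

### 4.1 The original and the reduced exponent

**Lemma 4.1.** *On bounded subsets of $K$,*
$$\operatorname{dist}(X,\mathcal F)\lesssim\operatorname{dist}(X,L)+\langle W,\mathcal RX\rangle^{1/2}.$$

*Proof.* Let $H=\mathbb S^n_+\cap W^\perp$, so that $\bar X\in\operatorname{ri}H$. The set $\mathcal F$ is the intersection of $H$ with $L$ and, in the DNN case, with the nonnegative matrices. Apply (2.2), and bound $\operatorname{dist}(X,H)$ by (2.3) with $\Pi=I-W$. ∎

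**Theorem 4.2.** *We have $\gamma\le\tilde\gamma\le2\gamma$. For every nontrivial $G$ and either cone, both bounds are attained.*

*Proof.* The operator $\mathcal R$ is nonexpansive and maps $\mathcal F$ and $L$ into themselves. So for $X\in\mathcal S$, the distances to $\mathcal F$ and $L$ equal those to $\mathcal F\cap\mathcal S$ and $L\cap\mathcal S$. This gives $\gamma\le\tilde\gamma$. If $\alpha$ is valid for the reduced problem, then
$$\langle W,\mathcal RX\rangle\lesssim\operatorname{dist}(\mathcal RX,\mathcal F\cap\mathcal S)\lesssim\operatorname{dist}(X,L)^\alpha .$$
By Lemma 4.1, $\alpha/2$ is valid for $(K,L)$.

For $L=\{J\}$ we have $\gamma=\tilde\gamma=1$. For $L=\{X:\mathcal RX=J\}$ we have the same reduced problem, and again $\mathcal F=\{J\}$. Take a unit vector $u\in U_2$. For small $\sigma>0$, the matrix $(e+\sigma u)(e+\sigma u)^T$ lies in $\mathbb D^n$. Its distance to $L$ is at most $\sigma^2$, and its distance to $J$ is at least $\sigma$. So $\gamma=1/2$. ∎

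### 4.2 An exponent from the reduced chain

As in [6, 8], we split the reduced cone into a product $\hat K$, whose factors we call *blocks*.

- For SDP, let $\hat K=K_1\times\dots\times K_t$, and let $\iota$ be the identity on $\mathcal S$.
- For DNN, append one half-line for each orbit $O$, and let $\iota(X)=(X,(X_O)_O)$.

We call the $K_i$ *matrix blocks*. In both cases $\iota^{-1}(\hat K)=K\cap\mathcal S$.

Let $\hat F_k$ and $\hat d$ be the chain and the degree of the *split problem* $(\hat K,\iota(L\cap\mathcal S))$. Let $w_k$ be its vectors from Lemma 2.1. Its minimal face is $\operatorname{face}(\iota\bar X)$, whose preimage under $\iota$ is the minimal face of the reduced problem. So Lemma 2.2 and Theorem 3.2 give
$$\operatorname{sd}(K,L)\le\hat d,\quad\text{with equality for SDP.}\tag{4.1}$$

Each $\hat F_k$ is a product of faces of the blocks. Step $k$ *cuts* a block if its factors in $\hat F_{k-1}$ and $\hat F_k$ differ. The *lifetime* of a block is the first $k$ for which its factor is $\{0\}$. If there is no such $k$, the lifetime is $\infty$ and the block *survives*. Let $q$ be the last step that cuts a matrix block, or $0$ if there is none. For SDP, $q$ is the singularity degree.

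**Lemma 4.3.** *Every step $k<\hat d$ cuts a matrix block of lifetime at least $k+2$. Consequently, $\hat d\le q+1$ and $\hat d\le\mu+1$.*

*Proof.* Suppose that all blocks cut at step $k$ have lifetime at most $k+1$. On the factor of $\hat F_{k-1}$ in such a block, $w_k$ is nonnegative, and $w_{k+1}$ is positive at each nonzero point where $w_k$ vanishes. By compactness, $w_{k+1}+\lambda w_k$ is nonnegative on this factor for large $\lambda$. On the other factors, $w_k$ vanishes and $w_{k+1}$ is nonnegative.

So $w_{k+1}+\lambda w_k$ is admissible at step $k$, and therefore vanishes on $\hat F_k$. Then so does $w_{k+1}$, contradicting $k<\hat d$.

A half-line cut at step $k$ has lifetime $k$, so the block we have found is a matrix block. Finally, $K_i$ can be cut at most $m_i-1$ times while remaining nonzero. ∎

The bound $\mu+1$ is the count of [8] for a product cone.

If $q=0$, then $W=0$ and the exponent $1$ is valid. Let $q\ge1$. For $1\le k<q$, let $\tau(k)$ be the largest lifetime of a block cut at step $k$, with $\infty$ replaced by $q+1$. Then $k+2\le\tau(k)\le q+1$. Define positive integers
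$$\nu_q=1,\qquad\nu_k=\sum_{k<j<\tau(k)}\nu_j,\qquad N_k=\nu_k+\dots+\nu_q,\qquad N=N_1.\tag{4.2}$$
With $N_{q+1}=0$, this reads
$$N_k=2N_{k+1}-N_{\tau(k)}\qquad(1\le k<q).\tag{4.3}$$
So $q\le N\le2^{q-1}$, and $N=2^{q-1}$ only if every step $k<q$ cuts a surviving block.

The numbers $\tau(k)$, the merging argument in Lemma 4.3 and the recursion are modeled on the *tail indices* of Pataki and Touzov [11]. They use these to study large solutions of strictly feasible SDPs. Our indices depend only on the chain of faces.

**Theorem 4.4.** *If $q\ge1$, then the exponent $1/(2N)$ is valid for the original problem $(K,L)$.*

*Proof.* Let $X$ range over a bounded subset of $K$, with $\epsilon=\operatorname{dist}(X,L)>0$. Put $z=\iota(\mathcal RX)\in\hat K$. Then $|\langle w_k,z\rangle|\lesssim\epsilon$ for all $k$.

Let $z^k$ be the orthogonal projection of $z$ onto $\operatorname{span}\hat F_k$. It is a compression in each block, so $z^k\in\hat F_k$. We regard half-lines as blocks of order one, and we sum traces over the blocks. Set
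$$\xi_k=\epsilon+\|z-z^{k-1}\|\quad(1\le k\le q),\qquad\xi_{q+1}=1.$$
Then $\epsilon=\xi_1\le\dots\le\xi_q\lesssim1$.

In each block, compress $w_k$ to the subspace that defines $\hat F_{k-1}$. Testing against its spectral projectors shows that this compression is positive semidefinite, and that its null space is the subspace defining $\hat F_k$. Hence, for $1\le k\le q$,
$$\operatorname{tr}(z^{k-1}-z^k)\lesssim\langle w_k,z^{k-1}\rangle\lesssim|\langle w_k,z\rangle|+\|z-z^{k-1}\|\lesssim\xi_k.$$
Adding $\operatorname{tr}(z-z^{k-1})\lesssim\xi_k$ gives
$$\operatorname{tr}(z-z^k)\lesssim\xi_k\qquad(1\le k\le q).\tag{4.4}$$
Every block makes a nonnegative contribution to the left side.

We claim that
$$\xi_{k+1}^2\lesssim\xi_k\,\xi_{\tau(k)}\qquad(1\le k<q).\tag{4.5}$$
First, $\epsilon^2\le\xi_k^2\lesssim\xi_k\xi_{\tau(k)}$. In a block not cut at step $k$, the parts of $z-z^k$ and $z-z^{k-1}$ agree, so their norm is at most $\xi_k$. Now consider a block cut at step $k$. The trace of $z$ in it is $\lesssim\xi_{\tau(k)}$. For $\tau(k)=q+1$ this is boundedness. Otherwise $z^{\tau(k)}$ vanishes in this block, and we use (4.4) at the index $\tau(k)$. By (2.3) and (4.4), the squared norm of $z-z^k$ in this block is $\lesssim\xi_k\xi_{\tau(k)}$. This proves (4.5).

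Put $\rho_k=\xi_k/\xi_{k+1}$. Then $\rho_q=\xi_q$, and (4.5) says that
$$\rho_k\gtrsim\frac{\xi_{k+1}}{\xi_{\tau(k)}}=\prod_{k<j<\tau(k)}\rho_j.$$
Backward induction gives $\rho_k\gtrsim\xi_q^{\nu_k}$. Therefore $\epsilon=\rho_1\cdots\rho_q\gtrsim\xi_q^N$.

No matrix block is cut after step $q$. So $\langle W,\mathcal RX\rangle\le\operatorname{tr}(z-z^q)\lesssim\xi_q\lesssim\epsilon^{1/N}$, and Lemma 4.1 completes the proof. ∎

### 4.3 Sharpness

Let $d\ge1$. A *grading* is an orthogonal decomposition of $\mathbb R^n$ into irreducible subspaces, each with a *level* in $\{1,\dots,d+1\}$, such that all levels occur. Let $\Pi_k\in\mathcal S$ project onto the sum of the subspaces of level $k$.

For $k<d$, let $\tau(k)$ be the highest level that shares a component $U_i$ with level $k$. The grading is *proper* if $\tau(k)\ge k+2$ for all $k<d$. We then define $N$ by (4.2), with $q=d$.

**Lemma 4.5.** *Consider a proper grading, and let $Z\in\mathcal S$ satisfy $Z\succeq\Pi_{d+1}$ and $\operatorname{range}Z=\operatorname{range}\Pi_{d+1}$. There is an affine space $L\ni Z$, with constraint matrices in $\mathcal S$, such that:*

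1. *$(\mathbb S^n_+,L)$ has degree $d$ and chain $F_k=\{X\succeq0:\Pi_1X=\dots=\Pi_kX=0\}$, $k\le d$;*
2. *$\gamma(\mathbb S^n_+,L)\le1/(2N)$;*
3. *$\gamma(\mathbb D^n,L)\le1/(2N)$ if $Z$ is entrywise positive.*

*Proof.* For $k<d$, choose equivariant isometries $\phi_k,\psi_k$ onto subspaces of levels $k$ and $\tau(k)$ in a common component. Put
$$B_k=\phi_k\psi_k^T+\psi_k\phi_k^T,\qquad x_k(X)=\frac{\langle\Pi_k,X\rangle}{\|\Pi_k\|^2},\qquad y_k(X)=\frac{\langle B_k,X\rangle}{\|B_k\|^2},\tag{4.6}$$
where $x_k$ is defined for all $k\le d+1$. The matrices $\Pi_k,B_k$ are mutually orthogonal. Let $y_0=0$ and $\ell_k=x_k-y_{k-1}$. Define $L$ by
$$\ell_1(X)=\dots=\ell_d(X)=0,\qquad x_{d+1}(X)=x_{d+1}(Z).$$
We identify functionals with matrices. Then $M^\perp$ is spanned by $\ell_1,\dots,\ell_d$.

Assume that $F_k$ is as claimed, with $k<d$. Let $\sum_jc_j\ell_j\ne0$ be nonnegative on $F_k$, and let $j$ be the largest index with $c_j\ne0$. Suppose that $j\ge k+2$. The matrix then has a zero diagonal block at level $\tau(j-1)>j$, and a nonzero block between the levels $j-1$ and $\tau(j-1)$. Both levels exceed $k$, which contradicts nonnegativity on $F_k$. So $j\le k+1$. On $F_k$ we have $\ell_1=\dots=\ell_k=0$ and $\ell_{k+1}=x_{k+1}$, so Lemma 2.1 gives the claimed $F_{k+1}$. All the $\ell_j$ vanish on $F_d$, so the chain stops there. This proves item 1.

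For $\sigma>0$, put $\xi_{d+1}=1$, $\xi_d=\sigma$, and $\xi_k=d^2\xi_{k+1}^2/\xi_{\tau(k)}$ for $k=d-1,\dots,1$. By (4.3), $\xi_k$ is a constant multiple of $\sigma^{N_k}$. Choose unit vectors $u$ and $v$ of levels $d$ and $d+1$, and set
$$X(\sigma)=Z+\sum_{k\le d}\xi_k\Pi_k+\sum_{k<d}\xi_{k+1}B_k+\frac{\sqrt\sigma}{d}(uv^T+vu^T).$$
Apply the congruence by $\sum_{k\le d+1}\xi_k^{-1/2}\Pi_k$. The matrix $Z+\sum_{k\le d}\xi_k\Pi_k$ becomes a matrix $\succeq I$. Each of the $d$ remaining terms gets spectral norm $1/d$. Hence $X(\sigma)\succeq0$.

The only violated equation is $\ell_1=0$, so $\operatorname{dist}(X(\sigma),L)\lesssim\sigma^N$. Every feasible matrix annihilates $u$, so
$$\operatorname{dist}(X(\sigma),\mathcal F)\ge u^TX(\sigma)v=\sqrt\sigma/d.$$
Since $X(\sigma)\to Z$ as $\sigma\to0$, item 2 follows. If $Z$ is entrywise positive, then $X(\sigma)\in\mathbb D^n$ for small $\sigma$, which gives item 3. ∎

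**Theorem 4.6.** *Consider an invariant SDP with positive singularity degree and a nonzero feasible point. There is an SDP with constraint matrices in $\mathcal S$, with the same chain, and with $\gamma=1/(2N)$.*

*Proof.* Let $d$ be the degree. By (3.1), the faces $F_k$ are defined by invariant subspaces $\mathbb R^n=Y_0\supsetneq\dots\supsetneq Y_d\ne\{0\}$. Decompose $Y_{k-1}\cap Y_k^\perp$ into irreducible subspaces of level $k$, and $Y_d$ into irreducible subspaces of level $d+1$. The highest level in $U_i$ is the lifetime of $K_i$, with $\infty$ replaced by $d+1$. So the two definitions of $\tau$ agree, and the grading is proper by Lemma 4.3. Apply Lemma 4.5 with $Z=\Pi_{d+1}$, and then Theorem 4.4. ∎

**Example 4.7 (Hamming graphs).** Let the automorphism group of the $r$-cube, $r\ge1$, act on two copies of its vertex set. There are $r+1$ components, each of multiplicity two. Give the two summands of the $k$-th component the levels $k$ and $k+2$. Then $d=r+2$, $\tau(k)=k+2$ and $N=d$. Every invariant SDP with this chain has the valid exponent $1/(2d)$, whereas Sturm's theorem gives $2^{-d}$.

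### 4.4 The worst case for a given group

**Theorem 4.8.** *Let $G$ be nontrivial. Put $m=\min_{i\ge1}m_i$ if $K=\mathbb S^n_+$, and $m=\min_{i\ge2}m_i$ if $K=\mathbb D^n$. The exponent*
$$\frac1{2^{\mu+1}-2^m+2}$$
*is valid for every invariant problem $(K,L)$. It equals $\gamma(K,L)$ for some $L$ with constraint matrices in $\mathcal S$.*

*Proof.* Clearly $\mu\ge m-1$. We first show that
$$m=1\quad\text{or}\quad m\le\mu.\tag{4.7}$$
Otherwise one multiplicity equals $m\ge2$, and all others equal $1$. Since $t\ge2$, the definition of $m$ forces $K=\mathbb D^n$, $t=2$, $m_1=1$ and $m_2=m$. An element $g$ then has $1+m\chi(g)$ fixed points, where $\chi$ is the character of $V_2$. The average number of fixed points is $m_1=1$, and the identity has $n>1$. So some $g$ has none. Then $\chi(g)=-1/m$, which is impossible because character values are algebraic integers.

*Validity.* We may assume that $q\ge1$. By Theorem 4.4, it suffices to prove
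$$N\le2^\mu-2^{m-1}+1.\tag{4.8}$$
Let $\Lambda$ be the set of steps $k<q$ that cut a surviving block. By Lemma 4.3, $\Lambda\subseteq\{1,\dots,\mu\}$. We have $N_{\tau(k)}=0$ for $k\in\Lambda$, and $N_{\tau(k)}\ge1$ otherwise. So (4.3) gives $N_k-1\le2(N_{k+1}-1)+\mathbf 1_\Lambda(k)$, and hence
$$N\le1+\sum_{k\in\Lambda}2^{k-1}.\tag{4.9}$$
A surviving $K_i$ is cut at most $m_i-1$ times, and a surviving half-line is never cut. There are three cases.

- Suppose that $\mathcal F=\{0\}$. Then $\Lambda=\emptyset$ and $N=1$.
- Suppose that $\mathcal F\ne\{0\}$ and some $K_i$ does not survive. In the DNN case $i\ne1$, because $e^T\bar Xe>0$. So $m_i\ge m$, and $|\Lambda|\le\mu-m+1$. The sum in (4.9) is then at most $\sum_{k=m}^\mu2^{k-1}=2^\mu-2^{m-1}$.
- Suppose that all the $K_i$ survive. Each of the steps $1,\dots,q$ cuts one of them, so $1\le q\le\mu$. By (4.7), $N\le2^{\mu-1}\le2^\mu-2^{m-1}$.

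This proves (4.8).

*Attainment.* Let $d=\mu+1$. Choose $j$ with $m_j=m$, where $j\ge2$ in the DNN case. Give the summands of $U_j$ the levels $1,\dots,m-1$ and $d$. In each other component, give one summand the level $d+1$. If $j\ne1$, let this summand of $U_1$ be $\operatorname{span}\{e\}$. Give the remaining $\mu-m+1$ summands the levels $m,\dots,\mu$, one each.

Then $\tau(k)=d$ for $k<m$, and $\tau(k)=d+1$ for $m\le k\le\mu$. The grading is proper by (4.7), and (4.3) gives equality in (4.8). Apply Lemma 4.5, with $Z=\Pi_{d+1}$ for SDP, and with $Z=\Pi_{d+1}+\lambda J$ and $\lambda$ large for DNN. ∎

**Remark 4.9.** For an SDP with constraint matrices in $\mathcal S$, the results of [6, 8, 14] combine to give the exponent $2^{-(\mu+1)}$. Theorem 4.8 shows that this is optimal exactly when some multiplicity equals one. For example, for the group generated by $(1\,2)(3\,4)$ on four points, the degree can be $3$, but the worst exponent is $1/6$.

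## 5 Singularity degree of doubly nonnegative programs

For an invariant $L$ that meets $\mathbb D^n$, we now compare
$$a=\operatorname{sd}(\mathbb S^n_+,L)\qquad\text{and}\qquad b=\operatorname{sd}(\mathbb D^n,L).$$

### 5.1 Upper bounds

**Proposition 5.1.** *We have $a,b\le\min\{\mu+1,n-1\}$, and $b=0$ implies $a=0$. If the two feasible sets have the same maximum rank, then $b\le a+1$.*

*Proof.* The bound $\mu+1$ follows from (4.1) and Lemma 4.3. Interior points of $\mathbb D^n$ are positive definite, so $b=0$ implies $a=0$. For the other claims we apply Section 4.2 with the trivial group.

Let $K$ be either cone. If $\mathcal F=\{0\}$, then $M=L$ and $M^\perp$ meets the interior of $K^*$, so one step suffices. Otherwise let $r=\operatorname{rank}\bar X\ge1$. Each of the first $q$ steps cuts the single matrix block, so $q\le n-r$. If $r\ge2$, the degree is at most $q+1\le n-1$. If $r=1$, then Lemma 2.2 applied to $\iota$ places $F_q$ in the ray through $\bar X$. So the degree is at most $q\le n-1$.

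Deleting the half-lines maps the split DNN problem to the SDP. By Lemma 2.2, the matrix factor of $\hat F_a$ lies in the minimal face of the SDP. If the maximum ranks agree, this factor cannot be cut again. So $q\le a$ and $b\le a+1$. ∎

### 5.2 Attainable pairs

The idea is to use one nonnegativity constraint as a slack that is free in the SDP.

**Lemma 5.2.** *Let $G$ be nontrivial. There are a positive vector $v\in U_1$ and nonzero equivariant maps $\phi_i:V_i\to\mathbb R^n$, $i\ge2$, such that*
$$Z=vv^T+\sum_{i\ge2}\phi_i\phi_i^T$$
*is entrywise nonnegative and vanishes on exactly one orbit $O_0$.*

*Proof.* Put $Y=\sum_{i\ge2}\phi_i\phi_i^T$. As the $\phi_i$ range over all equivariant maps, these matrices span $\bigoplus_{i\ge2}\mathcal S_i$, by the spectral theorem. The matrices $vv^T$ with $v\in U_1$ positive span $\mathcal S_1$.

Consider the rational functions $f_O=Y_O/(vv^T)_O$ of $(v,\phi_2,\dots,\phi_t)$. Suppose that $f_O\equiv f_{O'}\not\equiv0$. Setting $v=e$ gives $Y_O\equiv Y_{O'}$, and then $(vv^T)_O\equiv(vv^T)_{O'}$. So $X_O=X_{O'}$ for all $X\in\mathcal S$, which forces $O=O'$.

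We can therefore choose $v>0$ and nonzero $\phi_i$ so that the functions $f_O\not\equiv0$ take distinct values. Since $Y\ne0$ and $Ye=0$, the matrix $Y$ has a negative entry. So $\min_Of_O=-\kappa<0$ is attained on a single orbit. Replace $v$ by $\sqrt\kappa\,v$. ∎

For nontrivial $G$, take $v$ and $Z$ from Lemma 5.2. For trivial $G$, take $v=(1,\dots,1,0)^T$ and $Z=vv^T$. In both cases, $\operatorname{range}Z$ consists of one irreducible summand from each component.

Decompose its orthogonal complement into $\mu$ orthogonal irreducible subspaces, with projectors $\Pi_1,\dots,\Pi_\mu$. For $k\le\mu$, define $B_k,x_k,y_k$ as in (4.6), coupling the $k$-th subspace with the summand of $\operatorname{range}Z$ in its component. For trivial $G$, let the last subspace be the last coordinate axis, and choose signs so that $B_\mu$ is entrywise nonnegative.

Let $s(X)$ be the mean of the entries of $X$ on $O_0$ if $G$ is nontrivial, and let $s=y_\mu$ otherwise. Then $s\ge0$ on $\mathbb D^n$, and $s(Z)=0$. Write $[k]=\{1,\dots,k\}$. For $T\subseteq[\mu]$, put
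$$C_T=\{X\succeq0:x_k(X)=0\text{ for }k\in T\},\qquad D_T=C_T\cap\mathbb D^n,\qquad D_T^0=D_T\cap\ker s.$$
For $k\in T$, the functional $y_k$ vanishes on all three sets.

**Lemma 5.3.** *Let $h=\sum_k\alpha_kx_k+\sum_k\beta_ky_k+\eta s$, where $\beta_\mu=0$ if $G$ is trivial.*

1. *Let $k\notin T$. Then $x_k$ is not identically zero on $D_T^0$. If $h\ge0$ on $D^0_T$, then $\beta_k=0$.*
2. *If $h\ge0$ on $C_T$, then $\eta=0$, unless $G$ is trivial and $\mu\in T$. In that case $s$ vanishes on $C_T$.*

*Proof.* 1. Consider $X=\Pi_k+yB_k+\theta vv^T+\lambda Z$. For nontrivial $G$, let $y\in\mathbb R$ be arbitrary, and choose $\theta$ so that $s(X)=0$. For trivial $G$, let $\theta=0$, with $y$ arbitrary if $k<\mu$, and $y=0$ if $k=\mu$.

For large $\lambda$, a Schur complement shows that $X\succeq0$. The entries of $X$ are then positive where $Z$ is positive, and they are nonnegative elsewhere by construction. So $X\in D^0_T$, with $x_k(X)=1$ and $h(X)=\alpha_k+\beta_ky$. Both claims follow.

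2. For nontrivial $G$, evaluate $h$ at $\pm vv^T+\lambda Z$. For trivial $G$ and $\mu\notin T$, evaluate it at $\Pi_\mu+yB_\mu+\lambda Z$, $y\in\mathbb R$. These matrices lie in $C_T$ for large $\lambda$. The values are $\pm\eta\,s(vv^T)$ and $\alpha_\mu+\eta y$, respectively. ∎

**Theorem 5.4.** *For every permutation group $G$, each pair $(a,b)$ with $0\le a\le\mu$ and $1\le b\le\mu$ is attained. If $G$ is nontrivial, so is $(\mu,\mu+1)$. The constraint matrices can be taken in $\mathcal S$, with the trace fixed at a positive value.*

*Proof.* Again let $y_0=0$ and $\ell_j=x_j-y_{j-1}$. We impose $\operatorname{tr}X=\operatorname{tr}Z$, together with homogeneous equations satisfied by $Z$. The homogeneous equations span $M^\perp$, and we compute the chains by Lemma 2.1.

By item 1 of Lemma 5.3, an admissible vector on $C_T$, $D_T$ or $D_T^0$ can involve the equation containing $\ell_j$ only if $j=1$ or $j-1\in T$. The same item shows that enlarging $T$ makes these faces strictly smaller.

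*Case $b\le a$.* Impose
$$\ell_1=\dots=\ell_a=0,\qquad f:=s+x_{b+1}+\dots+x_a=0.$$
On $C_{[k]}$ with $k<a$, item 2 of Lemma 5.3 excludes $f$. There, $\ell_1,\dots,\ell_k$ vanish and $\ell_{k+1}=x_{k+1}$. So the next face is $C_{[k+1]}$. On $C_{[a]}$ every combination of the equations restricts to a multiple of $s$, and item 2 stops the chain. The SDP has degree $a$.

On $\mathbb D^n$, only $\ell_1$ and $f$ can be used, and both are nonnegative. So $F_1=D^0_{T_1}$, where $T_k=[k]\cup\{b+1,\dots,a\}$. On $D^0_{T_k}$ with $k<b$, the only usable equation that does not vanish identically is $\ell_{k+1}$, which restricts to $x_{k+1}$. So $F_{k+1}=D^0_{T_{k+1}}$. All the homogeneous equations vanish on $D^0_{T_b}$. The DNN program has degree $b$.

*Case $a<b\le\mu$.* Impose
$$\ell_j=0\quad(j\in[b],\ j\ne a+1),\qquad\ell_{a+1}+s=0.$$
On $C_{[k]}$ with $k\le a$, item 2 excludes the last equation. So the SDP chain passes through $C_{[1]},\dots,C_{[a]}$ and stops.

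The DNN chain starts with $D_{[1]},\dots,D_{[a]}$. On $D_{[a]}$ the last equation restricts to the nonnegative functional $x_{a+1}+s$. The chain therefore continues with $D^0_{[a+1]},\dots,D^0_{[b]}$. All the homogeneous equations vanish on $D^0_{[b]}$.

*Case $(\mu,\mu+1)$, with $G$ nontrivial.* Impose $\ell_1=\dots=\ell_\mu=0$ and $s-y_\mu=0$. As in the previous case, the SDP chain stops at $C_{[\mu]}$. The DNN chain reaches $D_{[\mu]}$ after $\mu$ steps, and then ends at $D^0_{[\mu]}$. The last step is strict, because $vv^T\in D_{[\mu]}$ and $s(vv^T)>0$. ∎

The trivial group has $\mu=n-1$. So Proposition 5.1 and Theorem 5.4 give the following.

**Corollary 5.5.** *In order $n\ge2$, the pairs of singularity degrees of an SDP and its feasible DNN strengthening are exactly*
$$\{(0,0)\}\ \cup\ \big(\{0,\dots,n-1\}\times\{1,\dots,n-1\}\big).$$
*For a nontrivial permutation group, the largest singularity degree of an invariant DNN program is exactly $\mu+1$.*

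**Example 5.6.** The inequality $b\le a+1$ already fails in order three. Up to scaling, the construction gives
$$X_{11}-2X_{12}+X_{22}+X_{13}+X_{23}=0,\qquad X_{33}=X_{11}-X_{22},\qquad\operatorname{tr}X=44.$$
The SDP has the Slater point
$$\begin{bmatrix}22&20&-1\\20&20&-1\\-1&-1&2\end{bmatrix}.$$
Over $\mathbb D^3$, the first step yields $X_{11}=X_{12}=X_{22}$ and $X_{13}=X_{23}=0$. A second step is needed to obtain $X_{33}=0$. So $(a,b)=(0,2)$.

## 6 Conclusion

Averaging projections are exactly the positive projections that preserve the FR chain in the sense of (3.1), so they preserve the singularity degree over any closed convex cone. For SDP and DNN programs, SR can raise the error bound exponent, but by a factor of at most two. The block structure of the reduced chain also improves the error bound for the original program, and it yields the exact worst exponent for each nontrivial permutation group. Apart from the restrictions in Corollary 5.5, the degrees of an SDP and of its DNN strengthening are independent.

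The exponent $1/(2N)$ is optimal among SDPs with a given chain, but an individual problem may have a better one. For nontrivial groups, we have not determined all attainable pairs $(a,b)$ with an entry equal to $\mu+1$.
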